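# Federated Linear Bandits with Unknown Client Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bandit learning pays off when the clients are alike, and it can be worse than no collaboration when they are not. In this paper, we determine the cost of not knowing which case holds. If client arrivals and action sets are arbitrary but do not react to the learner, the cost is at most polylogarithmic. One asynchronous algorithm with $\tilde O(dN)$ messages attains regret $\tilde O(d\sqrt T+\sum_i\min\{\epsilon T_i,d\sqrt{T_i}\})$. This is minimax optimal for every heterogeneity level $\epsilon$ and every activity profile $T_1,\dots,T_N$, although the algorithm knows neither. Its main component is a randomized guard that protects any federated algorithm against harmful collaboration. If action sets may react to a client's own history, we prove that such adaptation is impossible, and we determine the optimal trade-off up to logarithmic factors.

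## 1 Introduction

Linear contextual bandits are a standard model for recommendation and advertising (Li et al., 2010). In the federated version, $N$ clients serve their own users for a total of $T$ rounds and exchange summaries through a server. If all clients have the same $d$-dimensional reward parameter, pooling lowers the regret from $\tilde O(d\sqrt{NT})$, the cost of learning alone, to $\tilde O(d\sqrt T)$. If the parameters differ, pooling can make the regret linear in $T$.

Li and Wang (2022) designed an asynchronous algorithm for each situation, and their experiments show that the choice matters. Pooling did well on MovieLens, whereas on LastFM and Delicious frequent pooling was worse than no communication. They proposed their personalized algorithm as a compromise. In the form used for those experiments, however, its regret bound is that of learning alone even for identical clients, and it trailed pooling on MovieLens. This paper asks whether one algorithm can do as well as if it had been told how similar the clients are.

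There are two challenges. First, the harm done by pooling is invisible. A client that never tries an action disliked by the shared model cannot discover that the action suits it. If every client checks thoroughly, the checks cost as much as learning alone. If every client checks less, the protection weakens in proportion: keeping regret $d\sqrt T$ for identical clients then allows $dN\sqrt T$ for different ones. Second, between the two extremes the pooled estimate has an unknown bias, which the usual least-squares analysis multiplies by $\sqrt d$.

For the first challenge, we let a lottery decide how thoroughly each client checks. A few clients check often, most almost never do, and one alarm ends the collaboration. All the checks together cost about as much as *one* client learning alone. For the second, we pool the data in a metric with clipped eigenvalues, which removes the factor $\sqrt d$, and we group clients by their activity. The resulting algorithm attains, up to logarithmic factors,

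$$
\mathcal R(\epsilon)=\min\{T,d\sqrt T\}+\sum_{i=1}^N\min\{\epsilon T_i,\;d\sqrt{T_i}\}.\tag{1}
$$

Here $\epsilon$ is the largest distance between two clients' parameters and $T_i$ is the number of rounds of client $i$. No algorithm beats this rate, even with knowledge of $\epsilon$ and unlimited communication.

We also show that the result requires an environment that does not react to the learner. If a client's action set may depend on its own past, then over long horizons any algorithm that is as safe as learning alone gains nothing in the worst case from identical clients.

## 2 Related Works

Most work on federated linear bandits assumes a common parameter. Wang et al. (2020) and Dubey and Pentland (2020) use synchronous protocols. Li and Wang (2022) introduced asynchronous event-triggered communication and obtained regret $\tilde O(d\sqrt T)$ with $\tilde O(dN^2)$ messages under a regularity condition on the contexts. He et al. (2022) removed that condition, and Fan et al. (2023) sharpened the regret for finite action sets.

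The closest works are by Do et al. (2023) and Huang et al. (2025), and both assume that the heterogeneity level is known. Do et al. study our measure $\epsilon$ with equally active clients. They prove a lower bound of the form (1) and match it when the clients are very similar or very different. Huang et al. characterize the regret in a hierarchical Bayesian model, and leave open whether unknown heterogeneity causes a fundamental gap. We answer the worst-case form of that question. Wang et al. (2021) study known and unknown dissimilarity in multi-armed bandits. Methods that discover similarity from data typically rely on diverse stochastic contexts or separated clusters (Gentile et al., 2014; Ghosh et al., 2021; Blaser et al., 2024). We assume neither.

Heterogeneity can also be treated as misspecification. This gives regret $\tilde O(d\sqrt T+\sqrt d\,\epsilon T)$ without knowledge of $\epsilon$ (Foster et al., 2020; Takemura et al., 2021), which is linear in $T$ for fixed $\epsilon>0$. Bandit algorithms can be combined (Agarwal et al., 2017), but in general the better of two guarantees cannot be kept (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Our guard avoids this obstacle because the larger model splits into many clients, which can be sampled.

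We borrow several tools. The lottery follows the idea of precision sampling (Andoni et al., 2011). Independent elimination layers are due to Auer (2002) and Chu et al. (2011), and exploration inversely proportional to the gap to Abe and Long (1999). Our unbiased estimates adapt those of adversarial linear bandits (Bubeck et al., 2012). Determinant triggers go back to Abbasi-Yadkori et al. (2011).

## 3 Methodology

In this section, we first present the guard, then combine it with a pooling algorithm to obtain (1), and finally treat adaptive action sets. All proofs are in the appendix.

### 3.1 Problem Formulation

In round $t\in[T]$, client $i_t\in[N]$ receives a nonempty compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It chooses $x_t\in\mathcal A_t$ and observes

$$y_t=\langle x_t,\theta_{i_t}\rangle+\eta_t.$$

The unknown parameters satisfy $\|\theta_i\|\le1$. Given the past and $x_t$, the noise is zero mean and 1-sub-Gaussian. The regret is

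$$R_T=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal A_t}\langle x-x_t,\theta_{i_t}\rangle\in[0,2].$$

The heterogeneity is $\epsilon=\max_{i,j}\|\theta_i-\theta_j\|$, and the clients are *homogeneous* if $\epsilon=0$.

As in Li and Wang (2022), clients communicate only with the server, and messages arrive before the next round. The communication cost $C_T$ is the number of messages. We write $L=\log(10dT^2)$, and $C,c$ denote positive universal constants.

**Assumption 1 (Oblivious environment).** The sequence $(i_t,\mathcal A_t)_{t\le T}$ is fixed in advance, and the conditional law of $\eta_t$ depends only on $t$ and $x_t$.

The sequence is unknown to the learner and may depend on the parameters. By conditioning, the assumption also covers random sequences drawn independently of the interaction.

### 3.2 A Guard for Federated Algorithms

Consider at most $m$ clients, each playing at most $n$ rounds, where $mn\le T$. The guard combines two algorithms.

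The first is an arbitrary federated algorithm $\mathcal B$, about whose regret we assume nothing. In each round it proposes an action $\tilde x_t$ from the client's local state. It changes state and communicates only when it is given a reward. Let $R_{\mathcal B}$ be its expected regret on a random subsequence that keeps each round independently with probability $1/2$.

The second is a single-client learner $\mathcal L$. For some known $\Gamma\ge L$, with probability at least $1-e^{-L}$, its regret over its first $k$ plays is at most $\Gamma\sqrt k$ for all $k\le T$. LinUCB qualifies with $\Gamma=CdL$.

> **Algorithm 1: Guard**
>
> **Input:** $m$, $n$, $\mathcal B$, $\mathcal L$. Set $\rho=36\Gamma\sqrt n$.
>
> 1. Each client $i$ independently draws $u_i$ uniformly from $[m]$ and sets $Z_i=0$. It sets $p_i=1/(4u_i^2)$ if $u_i\rho\le2n$, and $p_i=0$ otherwise.
> 2. In round $t$, client $i=i_t$ computes the proposal $\tilde x_t$ and then draws the type of the round.
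>    - *Training*, with probability $1/2$: play $\tilde x_t$ and give the reward to $\mathcal B$.
>    - *Probe*, with probability $p_i$: play and update the client's own copy of $\mathcal L$, and add $y_t$ to $Z_i$.
>    - *Control*, with probability $p_i$: play $\tilde x_t$ and subtract $y_t$ from $Z_i$.
>    - Otherwise: play $\tilde x_t$ and discard the reward.
> 3. If $Z_i\ge3\rho/(8u_i)$, client $i$ sends an alarm, which the server forwards. Every client then uses a fresh copy of $\mathcal L$ for its remaining rounds.

Let $\tilde r_t$ be the regret of the proposal $\tilde x_t$, whether or not it is played. Let $\tilde R_i(t)$ be the sum of $\tilde r_s$ over the rounds $s\le t$ of client $i$. The next lemma shows that client $i$ raises its alarm when $\tilde R_i$ reaches roughly $u_i\rho$.

**Lemma 1 (Accuracy of the alarm).** Fix $u_i\ge1$. With probability at least $1-4e^{-L}$, the following hold for as long as client $i$ follows step 2.

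1. Its probes have total regret at most $\Gamma\sqrt n/u_i$.
2. If its alarm condition holds after round $t$, then $\tilde R_i(t)\ge u_i\rho$. Otherwise $\tilde R_i(t)<2u_i\rho$.

Since $\mathcal B$ sees only training rounds, its proposals are independent of the lottery. A total regret much larger than $m\rho$ is therefore likely to cross some client's threshold, however it is distributed. A much smaller total regret is unlikely to cross any.

**Theorem 2 (Regret of the guard).** Under Assumption 1, for any parameters and any $\mathcal B$, the expected regret of Algorithm 1 is at most

$$\min\Big\{3R_{\mathcal B}+\Gamma\sqrt n\,(2+\log m),\;\;150\,m\Gamma\sqrt n\Big\}.$$

The guard adds at most $m+1$ messages to those of $\mathcal B$.

The second bound is a constant multiple of the guarantee for learning alone. The overhead in the first is the regret of a single client, times a logarithm. The proof uses linearity only through $\mathcal L$ and the boundedness of mean rewards. It therefore also protects algorithms built on clusters, low rank or partially shared parameters when their structural assumption is wrong.

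### 3.3 Learning with Unknown Heterogeneity

We now construct $\mathcal B$ for at most $m$ clients and at most $H=mn$ rounds. Let $\bar\ell$ be the smallest integer $\ell\ge0$ with $2^\ell d\ge\sqrt H$. For $0\le\ell\le\bar\ell$, put

$$\Delta_\ell=2^{-\ell},\qquad q_\ell=\min\Big\{1,\frac{d}{\Delta_\ell\sqrt H}\Big\}.$$

**Clipped designs.** A *design* for an action set $A$ is a distribution $\pi$ on $A$ such that $M=\mathbb E_\pi[xx^\top]$ satisfies $A\subset\operatorname{range}(M)$ and $x^\top M^+x\le2d$ for all $x\in A$. Its *clipped matrix* is

$$S=2dM(I+2dM)^{-1}.$$

Every $x\in A$ has $x^\top S^+x=\|x\|^2+x^\top M^+x/(2d)\le2$. Hence, for all $w\in\mathbb R^d$,

$$\max_{x\in A}\langle x,w\rangle^2\le2\|w\|_S^2\qquad\text{and}\qquad\|w\|_S\le\|w\|.\tag{2}$$

The norm $\|\cdot\|_S$ thus controls the error on every action, while any two clients are within $\epsilon$ of each other in it. Neither inequality loses a factor depending on $d$.

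> **Algorithm 2: Async-Pool**
>
> For each layer $\ell<\bar\ell$, client $i$ keeps statistics $(V_i^\ell,b_i^\ell)$ and the last broadcast estimate $\hat\theta^\ell$. The server keeps the last uploaded copy $(\bar V_i^\ell,\bar b_i^\ell)$. All are initially zero.
>
> **Arm selection.** Set $A^0=\mathcal A_t$. For $\ell=0,1,\dots,\bar\ell$:
>
> 1. Compute a design $\pi^\ell$ for $A^\ell$, with matrices $M^\ell$ and $S^\ell$.
> 2. With probability $q_\ell$, draw $x_t\sim\pi^\ell$ and stop.
> 3. Otherwise set $A^{\ell+1}=\{x\in A^\ell:\langle x,\hat\theta^\ell\rangle\ge\max_{x'\in A^\ell}\langle x',\hat\theta^\ell\rangle-\Delta_\ell\}$.
>
> **Update.** For each layer $\ell<\bar\ell$ that was reached, add $S^\ell$ to $V_{i_t}^\ell$, and add to $b_{i_t}^\ell$ the vector
> $$g^\ell=\mathbf 1\{\text{stopped at }\ell\}\,\frac{2d}{q_\ell}(I+2dM^\ell)^{-1}x_ty_t.$$
>
> **Upload event.** Client $i$ sends $(V_i^\ell,b_i^\ell)$ if $\det(I/m+V_i^\ell)>2\det(I/m+\bar V_i^\ell)$.
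>
> **Download event.** Let $V_g^\ell=I+\sum_i\bar V_i^\ell$. If $\det V_g^\ell$ has more than doubled since the last broadcast of this layer (or since the start), the server broadcasts $\hat\theta^\ell=(V_g^\ell)^{-1}\sum_i\bar b_i^\ell$.

The server never requests an upload or waits for one. Unlike the upload event of Li and Wang, ours compares a client's new data with its own earlier data, which permits a constant threshold.

Write $S_t^\ell$ for the clipped matrix in round $t$, with $S_t^\ell=0$ if layer $\ell$ is not reached. Write $\hat\theta_t^\ell$ for the estimate in use.

**Lemma 3 (Estimation error).** Under Assumption 1, for every $\ell<\bar\ell$,

$$\mathbb E\sum_t\|\hat\theta_t^\ell-\theta_{i_t}\|^2_{S_t^\ell}\le C\Big(\frac{Ld^2}{q_\ell}+L^2\epsilon^2H\Big).$$

**Lemma 4 (Async-Pool).** Under Assumption 1, Algorithm 2 has expected regret at most $CL^2(d\sqrt H+\epsilon H)$ and sends at most $CmdL^2$ messages.

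**Unequal activity.** Let $m$ and $n$ range over powers of two. A client's *stage $n$* consists of its own rounds numbered $n,\dots,2n-1$. The clients that are the $m$-th through $(2m-1)$-th to reach stage $n$ form the *cohort* $(m,n)$ for that stage. On entering a stage, a client asks the server for its cohort and for that cohort's estimates and alarm status.

Each cohort runs its own copy of Algorithm 1, with Async-Pool as $\mathcal B$ and LinUCB as $\mathcal L$. We call the whole method *Guarded Async-Pool*. Its only inputs are $d$ and $T$, and it runs in polynomial time on explicitly listed action sets.

**Theorem 5 (Regret and Communication Cost).** Under Assumption 1, Guarded Async-Pool satisfies both

$$R_T\le CL^3\,\mathcal R(\epsilon)\qquad\text{and}\qquad R_T\le CL\,d\sum_{i=1}^N\sqrt{T_i}.$$

Its communication cost is always $C_T\le CdNL^3$.

**Theorem 6 (Matching lower bound).** Fix any order of clients and any $\epsilon\in[0,2]$. Every algorithm, even one that knows both and communicates without limit, has $R_T\ge\mathcal R(\epsilon)/8$ on some oblivious instance with heterogeneity at most $\epsilon$.

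In particular, the same algorithm has the centralized regret $\tilde O(d\sqrt T)$ for homogeneous clients and the guarantee of independent LinUCB, up to a constant, for arbitrary clients. The rate (1) also shows whom pooling helps: clients with fewer than about $d^2/\epsilon^2$ rounds. This is consistent with Li and Wang's observation that limited sharing helped the less active users of Delicious.

### 3.4 Learning with Adaptive Action Sets

A recommender often builds its candidate list from the user's earlier responses. Call an environment *locally adaptive* if $\mathcal A_t$ may be a function of the past actions and rewards of client $i_t$. Let $R^{\rm hom}$ and $R^{\rm het}$ be an algorithm's worst-case regret over such environments, for homogeneous and for arbitrary clients respectively.

LinUCB tolerates adaptive action sets. Each of the targets $R^{\rm hom}=\tilde O(d\sqrt T)$ and $R^{\rm het}=\tilde O(d\sqrt{NT})$ is therefore attainable separately. The next theorem shows that they are incompatible.

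**Theorem 7 (Trade-off for adaptive action sets).** Let $d\ge4$, and fix an order in which every client plays $T/N$ rounds. Every algorithm, even with unlimited communication, satisfies

$$R^{\rm het}\ge c\min\Big\{T,\;\frac{d^2NT}{R^{\rm hom}}\Big\}.$$

Conversely, for every $u\in[1,\sqrt N]$ some algorithm has $R^{\rm hom}\le CLd\sqrt{NT}/u$ and $R^{\rm het}\le CLdu\sqrt{NT}$.

For example, if $R^{\rm het}\le\Lambda d\sqrt{NT}<cT$, then $R^{\rm hom}\ge cd\sqrt{NT}/\Lambda$. The entire $\sqrt N$ gain of Theorem 5 is lost.

In the proof, the environment offers only directions orthogonal to the posterior mean of a client's deviation from the common parameter. A heterogeneous population then produces exactly the same distribution of observations as a homogeneous one.

## 4 Conclusion

We determined the price of not knowing how similar federated clients are. In oblivious environments it is at most polylogarithmic, for every heterogeneity level and activity profile, and $\tilde O(dN)$ messages suffice. With locally adaptive action sets it is the whole benefit of collaboration.

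Our bounds hold in expectation, we have not optimized constants or logarithms, and we report no experiments. Two questions remain open. One is the intermediate case in which arrivals react to rewards but action sets do not. The other is optimal adaptation to finer structure, such as an unknown split into shared and personal coordinates.

## Appendix A. Notations and Technical Lemmas

We write $\|w\|_S^2=w^\top Sw$, and $M^+$ for the pseudoinverse. We use four known results.

**Lemma 8 (Abbasi-Yadkori et al., 2011, Theorem 3).** Suppose all rounds share one parameter, under the norm and noise conditions of Section 3.1. Action sets may be chosen adaptively. With probability at least $1-e^{-L}$, LinUCB has regret at most $CdL\sqrt k$ after $k$ plays, for all $k\le T$.

**Lemma 9 (Kiefer and Wolfowitz, 1960).** Every nonempty compact $A\subset\mathbb R^d$ has a design, even with $d$ in place of $2d$. For finite $A$, a design with constant $2d$ can be computed in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21).

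**Lemma 10 (Abbasi-Yadkori et al., 2011, Lemma 12).** If $0\prec V\preceq W$ and $\det W\le2\det V$, then $W\preceq2V$.

**Lemma 11 (Brascamp and Lieb, 1976).** A probability density proportional to $e^{-\|z\|^2/(2\sigma^2)}h(z)$, with $h$ log-concave, has covariance at most $\sigma^2I$.

## Appendix B. Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We drop the index $i$. If $u\rho>2n$, there are no probes and no alarm, and $\tilde R(t)\le2n<u\rho$. Otherwise $pn\ge\rho^2/(16n)=81\Gamma^2\ge L$.

By a Chernoff bound, there are more than $4pn$ probes with probability at most $e^{-pn}\le e^{-L}$. By the guarantee of $\mathcal L$, outside an event of probability $2e^{-L}$ the probes have total regret at most $2\Gamma\sqrt{pn}=\Gamma\sqrt n/u$. This proves part 1.

Define $X_t=y_t+r_t$ in a probe, $X_t=-y_t$ in a control round, and $X_t=0$ otherwise. Then $\sum X_t$ equals $Z$ plus the regret of the probes. Put $v_t=\max_{x\in\mathcal A_t}\langle x,\theta\rangle$ and $f_t=\langle\tilde x_t,\theta\rangle$. Both lie in $[-1,1]$, and $v_t-f_t=\tilde r_t$.

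Condition on the past and on $\tilde x_t$. Since $e^z\le1+z+z^2$ for $z\le3/2$, every $|\lambda|\le1$ satisfies

$$\mathbb Ee^{\lambda X_t}\le1-2p+pe^{\lambda v_t+\lambda^2/2}+pe^{-\lambda f_t+\lambda^2/2}\le\exp(\lambda p\tilde r_t+6p\lambda^2).$$

Apply the maximal inequality for nonnegative supermartingales with $\lambda=\pm\sqrt{L/(pn)}$. With probability at least $1-2e^{-L}$, all partial sums of $X_t-p\tilde r_t$ over the client's rounds have absolute value at most $7\sqrt{Lpn}$. Together with part 1, this gives at all times

$$|Z/p-\tilde R(t)|\le9\Gamma\sqrt{n/p}=u\rho/2.$$

The alarm condition is $Z/p\ge3u\rho/2$, so part 2 follows. ∎

When $\mathcal L$ is LinUCB, this proof does not use Assumption 1.

**Proof of Theorem 2.** Consider a virtual run in which alarms are ignored. It agrees with the real run through the first alarm. In each round, toss the fair training coin first and choose among the other types with separate randomness.

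By Assumption 1, the noise of round $t$ can be written as a function of $x_t$ and a fresh independent variable. The virtual proposals are then functions of the training coins, the randomness of $\mathcal B$, and the noise variables of training rounds. Hence the whole array $(\tilde R_i(t))_{i,t}$ is independent of $(u_i)_i$.

Let $\tilde R(t)=\sum_i\tilde R_i(t)$, and write $\tilde R$ and $\tilde R_i$ for the final values. Each training coin is independent of that round's proposal, so $\mathbb E\tilde R=2R_{\mathcal B}$.

Let $\mathcal G$ be the event that Lemma 1 holds for every client in the virtual run and that every learner started after the real alarm meets its guarantee. Its complement has probability at most $5me^{-L}$, and so contributes at most $10m^2ne^{-L}\le1$ to the expected regret.

Let $\tau$ be the round of the first alarm, or the last round if there is none. On $\mathcal G$, the regret is at most

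$$\tilde R(\tau)+\sum_i\frac{\Gamma\sqrt n}{u_i}+m\Gamma\sqrt n\,\mathbf 1\{\text{alarm}\}.\tag{3}$$

The middle term has expectation at most $\Gamma\sqrt n(1+\log m)$.

*First bound.* On $\mathcal G$, an alarm requires $u_i\le\tilde R_i/\rho$ for some $i$. By independence,

$$\mathbb P(\text{alarm},\mathcal G)\le\frac{\mathbb E\tilde R}{m\rho}.$$

The last term of (3) therefore contributes at most $\mathbb E\tilde R/36$. The expected regret is at most $\frac{37}{18}R_{\mathcal B}+\Gamma\sqrt n(1+\log m)+1$, which proves the first bound.

*Second bound.* Let $Y=\tilde R(\tau-1)$ if there is an alarm, and $Y=\tilde R$ otherwise. Then $\tilde R(\tau)\le Y+2$.

Condition on the virtual proposals. For $0<a\le\tilde R$, let $t_a$ be the first round with $\tilde R(t_a)\ge a$. If $Y\ge a$, no alarm has been raised by the end of round $t_a$. On $\mathcal G$, this forces $u_i>\tilde R_i(t_a)/(2\rho)$ for every $i$. The $u_i$ are independent and uniform, so the conditional probability of this is at most

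$$\prod_i\exp\Big(-\frac1m\Big\lfloor\frac{\tilde R_i(t_a)}{2\rho}\Big\rfloor\Big)\le\exp\Big(1-\frac a{2m\rho}\Big).$$

Integrating the minimum of this bound and 1 over $a$ gives $\mathbb E[Y\mathbf 1_{\mathcal G}]\le4m\rho=144m\Gamma\sqrt n$. The remaining contributions total at most $2m\Gamma\sqrt n+3$, which proves the second bound.

The only additional messages are one alarm and its forwarding. ∎

## Appendix C. Proof of Lemma 3 and Lemma 4

**Proof of Lemma 3.**

*Independence.* Give each pair of a round and a layer its own independent variables for the stopping coin, the design sample and the noise. This leaves the law of the run unchanged, because a round uses the sample and noise of only the layer where it stops.

By induction on $\ell$, the variables of layers below $\ell$ determine which rounds reach layer $\ell$ and their designs. The triggers depend only on the clipped matrices, so all upload and broadcast times of layer $\ell$ are determined too. Condition on these variables and drop the index $\ell$.

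The vectors $g_t$ are now independent. Using $\mathbb E[y_t^2\mid x_t]\le2$, we get

$$\mathbb Eg_t=S_t\theta_{i_t},\qquad\mathbb E[g_tg_t^\top]\preceq\frac{4d}{q}S_t(I+2dM_t)^{-1}\preceq\frac{4d}qS_t.\tag{4}$$

Rounds that do not reach the layer have $g_t=0$ and $M_t=S_t=0$.

*Staleness.* Number the versions of the estimate $k=1,\dots,\kappa$, where version 1 is the initial one. Version $k$ uses a set of rounds $J_k$, with $\emptyset=J_1\subset J_2\subset\cdots$. It equals

$$V_k^{-1}\sum_{s\in J_k}g_s,\qquad V_k=I+\sum_{s\in J_k}S_s.$$

Each broadcast doubles the determinant and $S_s\preceq I$, so $\kappa\le1+d\log_2(1+H)$.

Let $k(t)$ be the version used in round $t$, and let $W_t=I+\sum_{s\le t}S_s$. Before round $t$, Lemma 10 gives $I/m+V_i\preceq2(I/m+\bar V_i)$ for each client, and also $V_g\preceq2V_{k(t)}$. Summing over $m$ clients, with zero statistics for absent ones, yields $W_{t-1}\preceq4V_{k(t)}$. Since $S_t\preceq I$,

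$$W_t\preceq5V_{k(t)}.\tag{5}$$

*Variance.* By (4), version $k$ has covariance at most $(4d/q)V_k^{-1}$. By (5) and the concavity of $\log\det$, the variances contribute at most

$$\frac{20d}q\sum_t\operatorname{tr}(S_tW_t^{-1})\le\frac{20d}q\sum_t\log\frac{\det W_t}{\det W_{t-1}}\le\frac{20d^2}q\log(1+H).$$

*Bias.* The mean $\bar\theta_k$ of version $k$ minimizes

$$F_k(\theta)=\|\theta\|^2+\sum_{s\in J_k}\|\theta-\theta_{i_s}\|_{S_s}^2.$$

Let $\phi_k$ be the minimum, so that $F_k(\theta)=\phi_k+\|\theta-\bar\theta_k\|^2_{V_k}$. The functions $F_k$ increase with $k$, and (2) gives $F_k(\theta_1)\le B:=1+\epsilon^2H$.

For $k>\kappa$, define $\bar\theta_k=\theta_1$, $\phi_k=B$ and $V_k=V_\kappa$. Then for all $j\le k$,

$$\|\bar\theta_k-\bar\theta_j\|^2_{V_j}\le\phi_k-\phi_j.\tag{6}$$

For $j\le\kappa$ this follows from $F_j(\bar\theta_k)\le\phi_k$. For $j>\kappa$ both sides vanish.

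We now use dyadic chaining, as in the Rademacher–Menshov inequality. Let $P=\lceil\log_2(\kappa+1)\rceil$ and $k_h(t)=2^h\lceil k(t)/2^h\rceil$. Then $k_0(t)=k(t)$ and $k_P(t)=2^P>\kappa$. By Cauchy–Schwarz,

$$\sum_t\|\bar\theta_{k(t)}-\theta_1\|^2_{S_t}\le P\sum_{h=0}^{P-1}\sum_t\|\bar\theta_{k_h(t)}-\bar\theta_{k_{h+1}(t)}\|^2_{S_t}.$$

Fix $h$. A term can be nonzero only if $j=k_h(t)$ is an odd multiple of $2^h$, and then $k_{h+1}(t)=j+2^h$. The rounds with $k_h(t)=j$ have $k(t)\le j$. Applying (5) to the last of them shows that their matrices $S_t$ sum to at most $5V_j$. By (6), these rounds contribute at most $5(\phi_{j+2^h}-\phi_j)$.

The intervals $(j,j+2^h]$ are disjoint, so level $h$ contributes at most $5B$. Consequently

$$\sum_t\|\bar\theta_{k(t)}-\theta_{i_t}\|^2_{S_t}\le10P^2B+2\epsilon^2H\le12P^2(1+\epsilon^2H).$$

Finally, $P\le CL$ and $P^2\le C\kappa\le CdL$. Adding bias and variance proves the lemma. ∎

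**Proof of Lemma 4.**

*Regret.* Fix a round and a layer $\ell$ that it passes without stopping. Put

$$v_\ell=\max_{x\in A^\ell}\langle x,\theta_{i_t}\rangle,\qquad e_\ell=\max_{x\in A^\ell}|\langle x,\hat\theta^\ell_t-\theta_{i_t}\rangle|,\qquad z_\ell=e_\ell\mathbf 1\{2e_\ell>\Delta_\ell\}.$$

Set $e_\ell=z_\ell=0$ for the other layers.

If $2e_\ell\le\Delta_\ell$, a best action of $A^\ell$ survives to $A^{\ell+1}$. The action with the largest estimate always survives, and it is within $2e_\ell$ of the best. Thus $v_\ell-v_{\ell+1}\le2z_\ell$. Moreover, every $x\in A^{\ell+1}$ satisfies

$$v_\ell-\langle x,\theta_{i_t}\rangle\le\Delta_\ell+2e_\ell\le2\Delta_\ell+2z_\ell.$$

A round that stops at layer $\ell$ therefore has

$$r_t\le4\Delta_\ell+2\sum_{j<\ell}z_j,$$

which also holds for $\ell=0$. A round stops at $\ell$ with probability at most $q_\ell$, and $q_\ell\Delta_\ell\le d/\sqrt H$. The first term thus contributes at most $4(\bar\ell+1)d\sqrt H$ in total.

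For $\ell<\bar\ell$, let $Q=\mathbb E\sum_te_{t,\ell}^2$. By (2) and Lemma 3, $Q\le\alpha+\beta$ with $\alpha=CLd^2/q_\ell$ and $\beta=CL^2\epsilon^2H$. Since $z_\ell\le\min\{2e_\ell^2/\Delta_\ell,\,e_\ell\}$,

$$\mathbb E\sum_tz_{t,\ell}\le\min\Big\{\frac{2Q}{\Delta_\ell},\sqrt{HQ}\Big\}\le\frac{4\alpha}{\Delta_\ell}+\sqrt{2H\beta}\le CL(d\sqrt H+\epsilon H).$$

The second inequality holds because $Q\le2\alpha$ or $Q\le2\beta$. The third uses $q_\ell\Delta_\ell=d/\sqrt H$. Summing over at most $CL$ layers gives the regret bound.

*Communication cost.* In each layer, determinant doubling allows at most $d\log_2(1+mH)$ uploads per client. It allows at most $d\log_2(1+H)$ broadcasts, each to at most $m$ clients. The total is at most $CmdL^2$. ∎

## Appendix D. Proof of Theorem 5 and Theorem 6

**Proof of Theorem 5.** Let $N_n=|\{i:T_i\ge n\}|$. Cohort $(m,n)$ is nonempty only if $m\le N_n$, and then $mn\le nN_n\le T$. Cohorts depend only on the order of clients, so each faces an oblivious environment. The same holds for its training rounds, conditionally on the training coins.

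*Regret.* By Theorem 2 and Lemma 4, the regret of cohort $(m,n)$ is at most

$$CL^2\min\{d\sqrt{mn}+\epsilon mn,\;dm\sqrt n\}\le CL^2\Big(d\sqrt{mn}+m\min\{\epsilon n,d\sqrt n\}\Big).$$

Summing over powers of two $m\le N_n$ gives $\sum m\le2N_n$ and $\sum\sqrt{mn}\le4\sqrt T$. There are at most $CL$ stages, and

$$\sum_nN_n\min\{\epsilon n,d\sqrt n\}=\sum_i\sum_{n\le T_i}\min\{\epsilon n,d\sqrt n\}\le4\sum_i\min\{\epsilon T_i,d\sqrt{T_i}\}.$$

Together with $R_T\le2T$, this proves the first bound. The second bound of Theorem 2 alone gives

$$R_T\le CLd\sum_nN_n\sqrt n\le CLd\sum_i\sqrt{T_i}.$$

*Communication cost.* A cohort sends at most $CmdL^2$ messages, including registration and the alarm. The values of $m$ over all nonempty cohorts sum to at most $CNL$. ∎

**Proof of Theorem 6.** We use the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Take $\mathcal A_t=\{\pm d^{-1/2}\}^d$ and standard Gaussian noise. For independent uniform $s_i\in\{\pm1\}^d$, let

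$$\theta_i=\frac{a_is_i}{\sqrt d},\qquad a_i=\min\Big\{\frac\epsilon2,\frac d{2\sqrt{T_i}}\Big\}.$$

These parameters have norm at most 1 and heterogeneity at most $\epsilon$.

Flipping one sign of $s_i$ changes the law of the whole interaction by Kullback–Leibler divergence $2T_ia_i^2/d^2\le1/2$. By Pinsker's inequality, in each round of client $i$, each coordinate of the action has the wrong sign with probability at least $1/4$. Each wrong sign costs $2a_i/d$. The average regret is therefore at least

$$\sum_i\frac{T_ia_i}2=\frac14\sum_i\min\{\epsilon T_i,d\sqrt{T_i}\}.$$

Repeating the argument with one common sign vector and norm $\min\{1,d/(2\sqrt T)\}$ gives $\frac14\min\{T,d\sqrt T\}$. The larger of the two bounds is at least $\mathcal R(\epsilon)/8$. ∎

## Appendix E. Proof of Theorem 7

**Lower bound.** Put $k=d-1\ge3$ and $n=T/N$. Theorem 6 gives $R^{\rm hom}>0$, so we may define

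$$a=\min\Big\{\frac14,\frac{Nk^2}{400R^{\rm hom}}\Big\},\qquad\sigma^2=\frac{a^2}k,\qquad\Delta=\frac a{16}.$$

Let $\nu$ be the law $\mathcal N(0,\sigma^2I_k)$ conditioned on the ball of radius $2a$. Draw $\delta_1,\dots,\delta_N$ independently from $\nu$ and set $\theta_i=(-\Delta,\delta_i)$, so that $\|\theta_i\|<1$. Rewards take the values $\pm1$ with mean $\langle x_t,\theta_{i_t}\rangle$. The noise is then 1-sub-Gaussian.

*The action sets.* Let $\mu_{i,t}$ and $\Sigma_{i,t}$ be the mean and covariance of the probability measure proportional to

$$\prod_{s<t:\,i_s=i}\big(1+y_s\langle x_s,(-\Delta,\delta)\rangle\big)\,\nu(\mathrm d\delta).\tag{7}$$

They are functions of the past of client $i$ only. Offer

$$\mathcal A_t=\{0\}\cup\big\{(1,w)/\sqrt2:\ \|w\|\le1,\ \langle w,\mu_{i_t,t}\rangle=0\big\}.$$

Actions and action sets depend on the parameters only through past rewards. The likelihood therefore factorizes over clients, and (7) is the posterior of $\delta_i$ given the entire past and the algorithm's randomness. Each factor in (7) is positive and affine on the support of $\nu$, hence log-concave there. Lemma 11 gives $\Sigma_{i,t}\preceq\sigma^2I$.

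*Indistinguishability.* Given the past, the action $0$ has mean reward $0$, and every other offered action has mean reward $-\Delta/\sqrt2$. These are exactly the means in the homogeneous environment with $\theta_i=(-\Delta,0)$ and the same rule for action sets. A reward in $\{\pm1\}$ is determined in law by its mean. The interaction therefore has the same law in both environments.

Let $X_i$ count the nonzero actions of client $i$, and let $X=\sum_iX_i$. Each such action costs $\Delta/\sqrt2$ in the homogeneous environment. Thus, in both environments,

$$\mathbb EX\le\frac{16\sqrt2\,R^{\rm hom}}a.\tag{8}$$

*Little is learned.* We now work with the random parameters. The posterior mean of $\delta_i$ is a martingale that starts at zero and moves only when client $i$ plays a nonzero action. By Bayes' rule, action $(1,w)/\sqrt2$ and reward $y$ move it by

$$\frac{y\,\Sigma_{i,t}w}{\sqrt2\,(1-y\Delta/\sqrt2)}.$$

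This increment has conditional second moment $\|\Sigma_{i,t}w\|^2/(2-\Delta^2)\le\sigma^4$. Hence $\mathbb E\|\mu_{i,t}\|^2\le\sigma^4\,\mathbb EX_i$ for all $t$.

For $\xi\sim\chi^2_k$ we have $\mathbb E[\xi\mathbf 1\{\xi>4k\}]\le\mathbb E\xi^2/(4k)=(k+2)/4$. It follows that $\mathbb E\|\delta_i\|^2\ge\sigma^2(3k-2)/4$.

Let $i=i_t$, and let $\Pi_t$ project onto the orthogonal complement of $\mu_{i,t}$. This projection annihilates the posterior mean and removes at most one dimension. Using $k\ge3$,

$$\mathbb E\|\Pi_t\delta_i\|^2\ge\mathbb E\operatorname{tr}\Sigma_{i,t}-\sigma^2=\mathbb E\|\delta_i\|^2-\mathbb E\|\mu_{i,t}\|^2-\sigma^2\ge\frac{a^2}4-\sigma^4\,\mathbb EX_i.$$

Since $\|\Pi_t\delta_i\|\le2a$, we obtain

$$\mathbb E\|\Pi_t\delta_i\|\ge\frac a8-\frac{\sigma^4\,\mathbb EX_i}{2a}.$$

*Regret.* The best offered action has mean reward at least $(\|\Pi_t\delta_i\|-\Delta)/\sqrt2$, while the played action has expected reward at most zero. Summing over rounds and using (8) and the choice of $a$,

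$$\sqrt2\,R^{\rm het}\ge\frac{Ta}{16}-\frac{n\sigma^4\,\mathbb EX}{2a}\ge\frac{Ta}{16}-\frac{8\sqrt2\,Ta^2R^{\rm hom}}{Nk^2}\ge\frac{Ta}{32}.$$

Since $k\ge3d/4$, this proves the lower bound.

**Upper bound.** Run Algorithm 1 with $m=N$ and $n=T/N$. Let $\mathcal L$ be LinUCB, and let $\mathcal B$ be LinUCB on the pooled training rounds. Make two changes: set every $u_i=u$, and let an alarm switch only the client that raised it.

Lemmas 1 and 8 apply to adaptive action sets. Let $\tilde R_i$ be the regret of the proposals to client $i$ through its alarm, or through its last round if it raises none. Outside an event that contributes at most 1 to the total expected regret, client $i$ has regret at most

$$\tilde R_i+\Gamma\sqrt n/u+\Gamma\sqrt n\,\mathbf 1\{i\text{ raises an alarm}\}.$$

By Lemma 1, $\tilde R_i\le2u\rho+2$. Summing over clients gives $R^{\rm het}\le Cu\Gamma\sqrt{NT}$.

By the same lemma, an alarm implies $\tilde R_i\ge\Gamma\sqrt n$. For homogeneous clients, $\mathbb E\sum_i\tilde R_i$ is twice the expected regret of $\mathcal B$ on the training rounds, so it is at most $2(\Gamma\sqrt T+1)$ by Lemma 8. Since $u\le\sqrt N$,

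$$R^{\rm hom}\le4(\Gamma\sqrt T+1)+\Gamma\sqrt{NT}/u+1\le C\Gamma\sqrt{NT}/u.$$

Substituting $\Gamma=CdL$ completes the proof. ∎
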